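# Truthful Crowdsourcing of Binary Data With Private Quality and Cost: A Characterization and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing requester usually cannot check how accurate workers are, what the work costs them, whether they do it, or whether they report what they saw. Gong and Shroff showed that quality, effort, and data can be elicited jointly when costs are known, and left private costs as an open problem. We solve this problem in their model: the task and the effort are binary, workers are risk neutral and err independently, and realized rewards may be negative. A deterministic task assignment can be made truthful and individually rational with bounded rewards if and only if two conditions hold. Each worker must face a cost threshold that is convex and Lipschitz in its quality and vanishes at the quality of a coin flip, and each hired worker's data must be comparable with other data. When qualities and costs range over intervals, we also find the least expected reward of every type. Maximizing social welfare is NP-hard, and rounding the qualities destroys convexity. We nevertheless give a deterministic polynomial-time approximation scheme that is exactly truthful in dominant strategies, provided the requester holds one noisy observation of known quality. Without that observation, a rare random audit gives the same expected welfare guarantee in Nash equilibrium, for two or more workers with compact type sets.**

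***Index Terms*—Crowdsourcing, mechanism design, approximation scheme.**

## I. Introduction

Data crowdsourcing combines noisy observations from many workers, for example to decide whether a wireless channel is occupied. Whom to hire depends on each worker's quality and cost, and both are typically private. A hired worker may also skip the measurement or alter its result.

The main theorem of Gong and Shroff [1, Th. 1] handles three of these four kinds of manipulation. When costs are known and reference data are available, every assignment that is monotone in quality can be made truthful and individually rational (IR). Their concluding section poses the case of private costs as an open problem.

Private costs raise two difficulties. First, monotonicity no longer suffices, because a worker can combine a false cost with a false quality and then guess. Even hiring the most accurate worker cannot be made truthful. Second, the best set of workers becomes hard to compute, and an approximation algorithm need not preserve incentives.

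We obtain three main results for binary tasks in the model of [1].

1) We characterize the deterministic assignments under which quality, cost, effort, and data can all be elicited with bounded rewards (Theorem 1). The sets of possible types are arbitrary. For known costs, our convexity condition reduces to the monotonicity condition of [1].
2) For interval type sets, we determine the least expected reward of every type and attain all these minima with one mechanism (Theorem 2). Even for known costs, this lowers the information rent of [1] by a factor that can be arbitrarily large.
3) When the requester has one noisy observation of known quality, we give a deterministic, dominant-strategy truthful mechanism whose social welfare is within any fixed $\epsilon>0$ of the full-information optimum (Theorem 3). It runs in polynomial time for any number of workers and needs no distribution of types.

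Section II discusses earlier work, and Section III sets up the model. Section IV gives the characterization and the least rewards. Section V treats socially optimal (SO) and requester-optimal (RO) assignments. Section VI removes the requester's observation, and Section VII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Quality-Aware Data Crowdsourcing

The closest work is [1]. Luo *et al.* [2] elicit costs, effort, and data in a prediction problem whose private parameter is the cost. Jury selection [3], [4] chooses workers of known quality and cost without incentive constraints. Hu, Wainwright, and Bates [5] allow private quality and private cost. They select one provider and obtain approximate truthfulness as the purchased sample grows. We select a set of workers, receive one bit from each, and require exact truthfulness.

### B. Truthful Mechanisms With Hidden Effort

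Porter *et al.* [6] adapt Vickrey–Clarke–Groves (VCG) payments to private costs and success probabilities when success is observed. Braverman and Oshri [7] auction a forecasting contract to one expert when the outcome is later revealed. Our implementation of the exact SO assignment follows their idea. Babaioff *et al.* [8] characterize when a contract can separate informed from uninformed experts, which is close in spirit to our convexity condition. Alon *et al.* [9] characterize implementable contracts with one private cost parameter, and Azrieli [10] studies experts who monitor one another.

Bollini, Castiglioni, and Marchesi [11] combine private success probabilities, private costs, and hidden effort. Each task goes to at most one agent, who receives a nonnegative payment on observed success. Single-task incentives then depend only on the ratio of cost to success probability, which corresponds to linear thresholds here. Their multitask approximation scheme concerns profit, is Bayesian, and assumes a constant number of agents. We allow negative rewards but have no ground truth, and the workers' contributions are not additive.

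Several of our tools are standard. Rewards given by supporting lines go back to Savage [12] and Rochet [13]. Our peer score corrects for noise as in [1] and divides by the prior as in [14]. Truthful approximation by exact optimization of a simplified problem appears in [15]. Enumerating a few large terms and treating the rest by a central limit estimate appears in [16]. The new ingredient in our scheme is a surrogate for accuracy that can be optimized exactly and remains convex in each worker's quality.

## III. Crowdsourcing Framework With Private Quality and Cost

### A. System Model

**1) Data Observation:** The requester wants to estimate $X\in\{-1,1\}$, which has known prior probabilities $\mu_-,\mu_+>0$. Each worker $i\in\{1,\dots,N\}$ chooses a hidden effort $e_i\in\{0,1\}$. With effort, it observes $D_i\in\{-1,1\}$, which equals $X$ with probability $q_i>1/2$ for either value of $X$. Observations are independent given $X$. Without effort, the worker observes nothing and can only guess.

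**2) Worker Type:** We call $s_i=2q_i-1$ the worker's *strength*, so that $E[D_i\mid X]=s_iX$. Effort costs $c_i>0$. The private type $t_i=(s_i,c_i)$ lies in a known set $T_i\subseteq(0,1]\times(0,\infty)$. The setting of [1] is $T_i=[\underline s,\bar s]\times\{c\}$.

**3) Reference Data:** The requester may hold its own conditionally independent observation $D_0$ of known strength $s_0>0$, as in [1, Sec. VI]. Workers do not see $D_0$. We write $s_0=0$ if there is no such observation.

**4) Assignment and Reward:** Workers first report types $\boldsymbol t'$. The requester assigns the task to a set $S(\boldsymbol t')$. Workers then choose their efforts, and the assigned workers simultaneously submit data $d_i'\in\{-1,1\}$.

Worker $i$ receives a reward $r_i$, which may depend on all reports and on $D_0$, and maximizes the expectation of $r_i-c_ie_i$. As in [1], rewards may be negative. For each fixed $\boldsymbol t'_{-i}$, we require $r_i$ to be bounded. Assignments are deterministic except in Section VI.

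**5) Data Aggregation:** For a list $A$ of strengths, let $V(A)$ be the probability that the optimal estimate of $X$ is correct. The estimate uses the prior, $D_0$, and observations with the strengths in $A$. We identify a set of workers with its list of strengths. The social welfare and its optimum are

$$v(S)=V(S)-\sum_{i\in S}c_i,\qquad \mathrm{OPT}=\max_S v(S).\tag{1}$$

Unlike [1], which values the empty assignment at zero, we credit the requester with its unaided accuracy. Hence $\mathrm{OPT}\ge V(\emptyset)\ge1/2$.

The accuracy of a fixed estimator is affine in each strength, with slope in $[-1/2,1/2]$. Thus $V$ is convex and $1/2$-Lipschitz in each strength. An observation can always be ignored, and one of strength zero is useless. Together with convexity, this shows that $V$ is nondecreasing in each strength.

### B. Mechanism Design Objective

A worker *behaves truthfully* if it reports its type, makes effort exactly when assigned, and submits what it observes.

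**Definition 1:** A mechanism is *truthful* if truthful behavior is a Nash equilibrium at every type profile. A deviation may change the type report, the effort, and the possibly randomized data report together. The mechanism is *dominant-strategy truthful* if truthful behavior is optimal whatever the other workers do.

**Definition 2:** A mechanism is *IR* if every worker's expected payoff under truthful behavior is nonnegative at every type profile. An assignment function is *implementable* if it belongs to a truthful and IR mechanism.

## IV. Truthful Mechanisms for Quality, Cost, Effort, and Data Elicitation

Fix $i$ and $\boldsymbol t_{-i}$. The assignment divides $T_i$ into a set $W$ of accepted types and a set $L$ of rejected types.

A *tariff* is a convex Lipschitz function $\tau:[0,1]\to[0,\infty)$ with $\tau(0)=0$. It is *separating* if

$$c\le\tau(s)\quad\forall (s,c)\in W,\qquad c\ge\tau(s)\quad\forall (s,c)\in L.\tag{2}$$

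We consider two conditions on an assignment function.

- **(C)** A separating tariff exists for every $i$ and $\boldsymbol t_{-i}$.
- **(R)** Either $s_0>0$, or $|S(\boldsymbol t)|\ne1$ for every $\boldsymbol t$.

The restriction in (R) also appears in [1, (22)]. It gives each assigned worker $i$ a reference $j$. If $s_0>0$, take $j=0$, with $d_0'=D_0$ and $s_0'=s_0$. Otherwise take the other assigned worker of lowest index. Define the score

$$Y_i=\frac{d_i'}{4}\left[\frac{1+d_j'/s_j'}{\mu_+}-\frac{1-d_j'/s_j'}{\mu_-}\right].\tag{3}$$

For the uniform prior, $Y_i=d_i'd_j'/s_j'$.

**Definition 3:** A *tariff mechanism* consists of an assignment satisfying (C) and (R) and the following rewards. An unassigned worker receives zero. An assigned worker receives

$$r_i=\tau(s_i')+b(s_i')\,(Y_i-s_i'),\tag{4}$$

where $\tau$ is a separating tariff chosen for $(i,\boldsymbol t'_{-i})$ and $b(s)$ is a subgradient of $\tau$ at $s$.

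The first two lemmas show that these rewards deter every joint deviation.

**Lemma 1:** If the reference behaves truthfully, then $E[Y_i]\le s_ie_i$. When $e_i=1$, equality holds exactly when worker $i$ submits its observation.

**Lemma 2:** In a tariff mechanism with truthful references, no strategy gives worker $i$ an expected payoff above $(\tau(s_i)-c_i)^+$. Truthful behavior attains this amount.

The third lemma shows that other reward functions offer no further freedom.

**Lemma 3:** Every truthful and IR mechanism satisfies (R). For each $i$ and $\boldsymbol t_{-i}$, it has a separating tariff $\tau$ and a constant $K\ge0$ such that the expected reward is $K+\tau(s)$ on $W$ and $K$ on $L$.

**Theorem 1:** For arbitrary type sets, a deterministic assignment function is implementable if and only if it satisfies (C) and (R). Every tariff mechanism is truthful and IR, and it is dominant-strategy truthful when $s_0>0$.

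**Remark 1:** A tariff is continuous, and $\tau(s)/s$ is nondecreasing. In particular, it is strictly increasing wherever it is positive. Suppose strengths and costs both range over nondegenerate intervals. Hiring the most accurate of several workers then violates (C), because the cost threshold jumps. So does any rule whose threshold takes the same value, interior to the cost range, at two strengths. This excludes hiring the cheapest worker, and it is the obstacle to rounding qualities to a grid.

We next find the cheapest implementation of a given assignment.

**Theorem 2:** Let $T_i=[\underline s,\bar s]\times\mathcal C$, where $\mathcal C$ is an interval, possibly a single point, with largest element $\bar c$. Fix an implementable assignment, $i$, and $\boldsymbol t_{-i}$. Let $\theta=\inf\{s:(s,\bar c)\in W\}$, with $\inf\emptyset=\infty$. If $\theta<\infty$, let

$$b^*=\sup\left\{\frac{\bar c-c}{\theta-u}:(u,c)\in L\cup\{(0,0)\},\ u<\theta\right\}.$$

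Every truthful and IR implementation pays rejected types at least zero in expectation. It pays an accepted type of strength $s$ at least

$$\begin{cases}\sup\{c:(s,c)\in W\},&s<\theta,\\ \bar c+b^*(s-\theta),&s\ge\theta.\end{cases}\tag{5}$$

One tariff mechanism attains all these bounds simultaneously.

**Corollary 1:** If $\mathcal C=\{c\}$, then (C) holds exactly when the assignment is nondecreasing in each worker's own quality. The least expected reward of an accepted worker is $cs/\theta$.

**Remark 2:** Take the uniform prior and put $q_\theta=(1+\theta)/2$ and $\underline q=(1+\underline s)/2$. By Corollary 1, the least information rent is $c(q-q_\theta)/(q_\theta-1/2)$. With the smallest multiplier allowed in [1, (10)], the rent in [1, (15)] is this amount times

$$\frac{q+q_\theta}{2\underline q}\cdot\frac{\theta}{\underline s}.\tag{6}$$

This factor exceeds one whenever the rent is positive, and it is unbounded as $\underline s\to0$. For $c=0.3$, $\underline q=0.55$, $q_\theta=0.6$, and $q=0.7$, the rent falls from about $0.709$ to $0.3$.

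The linear tariff leaves a worker indifferent among accepted reports. Adding $\eta((s-\theta)^+)^2$ to it makes the true quality strictly best among those reports for every accepted type. This costs at most $\eta$, for any $\eta>0$.

## V. Optimal Task Assignment With Private Costs

### A. SO Assignment

We first give a way to construct assignments satisfying (C). Consider a family of *plans* that does not depend on the reports. A plan $p$ has *loads* $x_1,\dots,x_N\in[0,1]$, a gain function $G_p$ on $[0,1]^N$, and value

$$\Phi_p=G_p(\boldsymbol s)-\sum_jx_jc_j.\tag{7}$$

Assume that a plan of maximum value always exists.

**Lemma 4:** Suppose there is a constant $\Lambda$ such that, for every $p$ and $i$:

1) $G_p$ is convex and $\Lambda x_i$-Lipschitz in $s_i$;
2) some plan has load zero for $i$, the same other loads, and gain $G_p(0,\boldsymbol s_{-i})$.

Then assigning all workers with positive load in a maximizing plan satisfies (C), however ties are broken. A separating tariff is

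$$\tau(s)=\max\left\{0,\ \sup_{p:\,x_i>0}\frac{G_p(s,\boldsymbol s_{-i})-\sum_{j\ne i}x_jc_j-\Phi_{-i}}{x_i}\right\},\tag{8}$$

where $\Phi_{-i}$ is the supremum of the values of plans with $x_i=0$.

A worker with a fractional load is assigned with certainty, so the lemma involves no randomization.

**Proposition 1:** Every assignment function that maximizes (1) satisfies (C), with $1/2$-Lipschitz tariffs. Computing such an assignment from rational inputs is NP-hard.

### B. Truthful Approximation of the SO Assignment

Our scheme evaluates a small set of workers exactly. It treats the others as a pool that must supply about as much information as $m$ workers of a small strength $\sigma$. A penalty discourages any shortfall.

Fix $\epsilon\in(0,1]$. Let $\kappa$ be the least integer with $2^{1-\kappa}\le\epsilon/5$, and set

$$\sigma=2^{1-\kappa},\qquad\delta=\frac{\sigma^2}{8\kappa},\qquad M=\frac{2\kappa}{\sigma^2},\qquad k=\frac{2\kappa}{\delta^2}.\tag{9}$$

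Both $M$ and $k$ are integers. A pooled worker has weight

$$h(s)=\frac{s^2-(1-\delta)\big((s-\delta)^+\big)^2}{\sigma^2}.\tag{10}$$

Let $\gamma:\mathbb R\to(0,\infty)$ interpolate linearly between the values $\gamma(n)=2^{-n}$, $n\in\mathbb Z$. The penalty is the convex, decreasing, piecewise quadratic function

$$P(z)=\int_{\kappa(z+1)}^\infty\gamma(u)\,du.\tag{11}$$

A plan is a triple $(H,m,\boldsymbol x)$. Here $H$ is a set of at most $k$ workers, $m\in\{0,\dots,M\}$, and $x_j=1$ for $j\in H$. Writing $\sigma^{[m]}$ for $m$ copies of $\sigma$, its gain is

$$G_p=V(H,\sigma^{[m]})-P(y-m),\qquad y=\sum_{j\notin H}x_jh(s_j).\tag{12}$$

**Algorithm 1:** Approximately SO assignment.

1. For each pair $(H,m)$, start with zero loads outside $H$.
2. Take the workers outside $H$ in increasing order of $c_j/h(s_j)$ and raise their loads to one, one at a time. Stop as soon as $|P'(y-m)|\le c_j/h(s_j)$ for the current worker, or when all loads equal one.
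3. Among the resulting plans, choose one of largest value.
4. Assign the task to every worker with positive load in that plan.

**Lemma 5:** Algorithm 1 finds a plan of maximum value. Its assignment satisfies (C), and the tariffs (8) are $1/2$-Lipschitz.

**Lemma 6:** The output $S$ of Algorithm 1 satisfies $v(S)\ge\mathrm{OPT}-\epsilon$.

**Theorem 3:** Let $s_0>0$ and $\epsilon\in(0,1]$. For arbitrary type sets, Algorithm 1 with the tariffs (8) gives a deterministic mechanism with the following properties.

1) It is dominant-strategy truthful and IR.
2) At every type profile, its welfare is at least $\mathrm{OPT}-\epsilon\ge(1-2\epsilon)\mathrm{OPT}$.
3) The expected reward of each truthful worker is at most $q_i-1/2$.
4) On rational inputs of total length $n$, the assignment and rewards can be computed exactly in time $n^{O(k)}$, where $k=O(\epsilon^{-4}\log^3(2/\epsilon))$. Each reward is rational or a quadratic irrational.

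**Remark 3:** The term $-P$ is concave in the pool's weight, which works against (C). The curvature of $h$ is chosen to outweigh this concavity at every strength, including strengths that a worker might falsely report. At the same time, $\sigma^2h(s)$ equals $s^2$ for weak workers and never exceeds it. This keeps the surrogate accurate.

### C. RO Assignment

Suppose now that $s_0>0$ and that types are independent across workers with known distributions. A mechanism is *RO* if it maximizes expected accuracy minus expected rewards among measurable, deterministic, truthful, and IR mechanisms. Following Myerson [17], we define a virtual cost $\psi$ in two cases.

- *Private cost.* The cost is independent of the strength and has distribution function $F$ with a continuous positive density $f$ on $(0,\bar c]$. Put $\psi(c)=c+F(c)/f(c)$. Assume that $\psi$ is strictly increasing and concave, with $\psi(\bar c)>1/2$.
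- *Known cost $c$.* The strength has a continuous positive density $f$ on $[\underline s,\bar s]$. Put $\psi(s)=c+c\int_s^{\bar s}uf(u)\,du\big/(s^2f(s))$. Assume that $\psi$ is nonincreasing.

The first case includes uniform costs with $\bar c>1/4$. The second includes uniform strengths.

**Proposition 2:** In either case, maximizing (1) with virtual costs in place of costs gives the assignment of an RO tariff mechanism. Running Algorithm 1 on the virtual costs gives a tariff mechanism whose expected requester payoff is within $\epsilon$ of the optimum.

**Remark 4:** The RO result in [1, Prop. 3] assumes a known cost, assigns at most one worker, and optimizes within one family of rewards. Under its distributional assumptions, Proposition 2 removes all three restrictions.

## VI. Discussions on Reference Data

When $s_0=0$, deterministic mechanisms cannot in general approach OPT. Take the uniform prior and two workers of types $(1,c)$ and $(1,1)$, with $c$ small. Then $\mathrm{OPT}=1-c$, whereas (R) limits the welfare to $1/2$.

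A small amount of randomization removes this loss. Let $N\ge2$, and suppose that a known $\beta$ satisfies $c<\beta s^2$ for all types. Such a $\beta$ exists when the type sets are compact. Take an assignment satisfying (C) and a number $\eta\in(0,1)$.

With probability $\eta$, the requester secretly chooses to *audit* and assigns every worker. Otherwise it assigns $S(\boldsymbol t')$. Each worker learns only its own assignment. Rewards are paid only in an audit, where

$$r_i=\beta s_i'(2Y_i-s_i')+\frac{1-\eta}{\eta}\,\mathbf 1_{i\in S(\boldsymbol t')}\big[\tau(s_i')+b(s_i')(Y_i-s_i')\big].\tag{13}$$

**Proposition 3:** This mechanism is truthful and IR. Any unilateral deviation in quality, effort, or data strictly lowers the worker's expected payoff. With Algorithm 1, the expected welfare is at least $\mathrm{OPT}-\epsilon-\eta(1+N\beta)$.

Realized rewards here grow like $1/\eta$, and we do not claim that the equilibrium is unique.

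## VII. Conclusion and Future Work

For binary tasks, convex tariffs and the availability of reference data determine which deterministic assignments can elicit quality, cost, effort, and data together. This characterization yields the least rewards on interval type sets and a truthful approximation scheme for social welfare.

The exponent in Theorem 3 is too large for practical use, and it would be useful to make it independent of $\epsilon$. We also leave open RO mechanisms for general type distributions and optimal design with nonnegative realized rewards.

## Appendix

### A. Proof of Lemma 1

Given $X$, the ratio $d_j'/s_j'$ has mean $X$ and is independent of $d_i'$. Hence

$$E[Y_i]=\tfrac12\big(E[d_i'\mid X=1]-E[d_i'\mid X=-1]\big).$$

Without effort this is zero. With effort, put $\rho(d)=E[d_i'\mid D_i=d]\in[-1,1]$. Then $E[Y_i]=s_i(\rho(1)-\rho(-1))/2\le s_i$, with equality exactly when $\rho(d)=d$ for both $d$. ∎

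### B. Proof of Lemma 2

A rejected report yields at most zero. An accepted report yields the reward $\ell(Y_i)$, where $\ell\le\tau$ is a supporting line at $s_i'$. Its slope is at least $\tau(s_i')/s_i'\ge0$. Whichever reference the report selects, Lemma 1 bounds the expected payoff by

$$\ell(s_ie_i)-c_ie_i\le\tau(s_ie_i)-c_ie_i\le(\tau(s_i)-c_i)^+.$$

Truthful behavior yields $\tau(s_i)-c_i$ on $W$ and zero on $L$. By (2), both equal the upper bound. ∎

### C. Proof of Lemma 3

Suppose $s_0=0$ and $S(\boldsymbol t)=\{i\}$. Given the type reports, the reward depends only on $d_i'$. The worker can draw $d_i'$ from the marginal distribution of $D_i$ without effort and save $c_i>0$. Thus (R) is necessary.

Now fix $i$ and $\boldsymbol t_{-i}$, with the other workers truthful. Let $K$ be the larger of zero and the supremum of the expected rewards obtainable without effort, over all type reports and guesses. It is finite and does not depend on worker $i$'s true type. By truthfulness and IR, every type's truthful payoff is at least $K$. Rejected types make no effort, so their payoff is exactly $K$.

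For $t'\in W$, let $g_{t'}(s)$ be the expected reward from reporting $t'$ and submitting an observation of strength $s\in[0,1]$. This function is affine. The slopes are uniformly bounded because the rewards are bounded. An observation of strength zero is a fair coin flip, so $g_{t'}(0)\le K$. Therefore

$$\tau(s)=\max\Big\{0,\ \sup_{t'\in W}g_{t'}(s)-K\Big\}$$

is a tariff.

If $t=(s,c)\in W$, truthfulness gives $g_t(s)\ge g_{t'}(s)$ for all $t'\in W$. Also $g_t(s)-c\ge K$. Hence $g_t(s)=K+\tau(s)$ and $c\le\tau(s)$.

If $(s,c)\in L$, truthfulness gives $g_{t'}(s)-c\le K$ for all $t'\in W$. Hence $\tau(s)\le c$. ∎

### D. Proof of Theorem 1

Lemma 3 proves necessity, and Lemma 2 proves sufficiency. For fixed $\boldsymbol t'_{-i}$, the rewards (4) are bounded because $\tau$ is Lipschitz and there are finitely many possible references.

If $s_0>0$, the reference is always truthful. Other workers then affect worker $i$ only through their type reports, which precede all workers' observations. Lemma 2 thus applies whatever they do. ∎

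### E. Proofs of Theorem 2 and Corollary 1

By Lemma 3, it suffices to bound every separating tariff $\tau$ from below and to exhibit one that attains (5).

Let $(s,c)\in W$ with $s<\theta$. Then $(s,\bar c)\in L$, so $c\le\tau(s)\le\bar c$. At strength $s$, all costs below $\tau(s)$ are accepted and all costs above it are rejected. Since $\mathcal C$ is an interval, $\tau(s)$ equals the first line of (5). This settles the case $\theta=\infty$.

Let $\theta<\infty$. Continuity gives $\tau(\theta)\ge\bar c$. For each $(u,c)$ in the definition of $b^*$, we have $\tau(u)\le c$, so

$$\frac{\tau(\theta)-\tau(u)}{\theta-u}\ge\frac{\bar c-c}{\theta-u}.$$

Thus $b^*$ is finite, and the point $(0,0)$ gives $b^*\ge\bar c/\theta$. Put $\ell(s)=\bar c+b^*(s-\theta)$. Convexity gives $\tau\ge\ell$ on $[\theta,1]$, which is the second line of (5). In particular, every type with $s>\theta$ is accepted, and a rejected type with $s=\theta$ has cost $\bar c$.

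If $\theta=\underline s$, then $\ell(s)=\bar cs/\theta$ is itself a separating tariff.

If $\theta>\underline s$, the rejected types $(s,\bar c)$ with $s\uparrow\theta$ give $\tau(\theta)=\bar c$. Define $\tau^*=\max\{\tau,\ell\}$ on $[0,\theta]$ and $\tau^*=\ell$ on $[\theta,1]$. This continues a convex function along a supporting line, so $\tau^*$ is convex and Lipschitz. Since $\ell(0)\le0$, we have $\tau^*(0)=0$. For $s<\theta$, accepted types satisfy $c\le\tau(s)\le\tau^*(s)$. Rejected types satisfy both $c\ge\tau(s)$ and, by the definition of $b^*$, $c\ge\ell(s)$. Thus $\tau^*$ is separating and attains (5).

For the corollary, a monotone assignment is separated by $cs/\theta$, or by zero if $W$ is empty. Conversely, if $s$ is accepted and $s'>s$, then $\tau(s')\ge\tau(s)s'/s>c$, so $s'$ is accepted. Finally, $b^*=c/\theta$. ∎

### F. Proof of Lemma 4

By the Lipschitz assumption, the value of a plan with $x_i=0$ does not depend on $t_i$. Hence neither does $\Phi_{-i}$.

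Write $g_p(s)$ for the fraction in (8). It is convex and $\Lambda$-Lipschitz, and the second assumption gives $g_p(0)\le0$. So (8) is a tariff. Every plan with $x_i>0$ satisfies

$$\Phi_p-\Phi_{-i}=x_i\big(g_p(s_i)-c_i\big).$$

If the chosen plan has $x_i>0$, this difference is nonnegative for that plan, so $c_i\le\tau(s_i)$. Otherwise it is nonpositive for every plan with $x_i>0$, so $c_i\ge\tau(s_i)$. ∎

### G. Proof of Proposition 1

Apply Lemma 4 with one plan for each set $S$, loads $\mathbf 1_S$, gain $V(S)$, and $\Lambda=1/2$.

For hardness, we use Product Partition, which is NP-hard [18]. Given integers $a_0,\dots,a_n\ge2$, it asks whether they can be split into two groups of equal product.

Take the uniform prior and qualities $q_j=a_j/(a_j+1)$, with index $0$ denoting the requester. Put $Q=\prod_j(a_j+1)$. Under $X=1$ and $X=-1$, a data vector $d$ has respective probabilities

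$$A_d=\frac1Q\prod_{j:d_j=1}a_j,\qquad B_d=\frac1Q\prod_{j:d_j=-1}a_j.$$

The accuracy is $V_n=\frac14\sum_d(A_d+B_d+|A_d-B_d|)$.

Add a worker $n+1$ of strength $s=1/(2Q)$. Since $|a+b|+|a-b|=2\max\{|a|,|b|\}$, this replaces $|A_d-B_d|$ by $\max\{|A_d-B_d|,\,s(A_d+B_d)\}$. A nonzero difference is at least $1/Q$. The accuracy therefore stays the same if no partition exists, and rises by at least $1/(4Q^2)$ otherwise.

Give workers $1,\dots,n$ the cost $\xi=1/(8(2n+1)Q^2)$, and give worker $n+1$ the cost $(n+1)\xi$. If no partition exists, every set containing $n+1$ is worse than $\{1,\dots,n\}$. If one exists, the full set has welfare above $V_n$, so it beats every set omitting $n+1$. An SO assignment thus decides the instance. ∎

### H. Proof of Lemma 5

Differentiating (10) gives $0\le\sigma^2h'\le4\delta$ and $\sigma^2h''\ge2\delta$. Hence

$$0\le h,\,h'\le\frac1{2\kappa},\qquad h''\ge\frac1{4\kappa}\ge\kappa(h')^2.\tag{14}$$

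On each linear piece, $|\gamma'|\le\gamma$. Integrating gives $\gamma(a)\le\int_a^\infty\gamma$. Also $\int_n^\infty\gamma=\frac32\,2^{-n}$ for integers $n$. Therefore

$$0\le P''\le\kappa|P'|,\qquad|P'|\le\kappa P,\qquad P(-1)=\tfrac32,\qquad P(0)\le\sigma.\tag{15}$$

Both $h$ and $P$ are continuously differentiable, and the second-derivative bounds hold away from their breakpoints.

*Exact optimization.* For fixed $(H,m)$, the value is concave in the free loads. Its derivative in $x_j$ is $h(s_j)|P'(y-m)|-c_j$. When step 2 ends, this derivative is nonnegative at loads equal to one and nonpositive at loads equal to zero. At most one load is fractional, and its derivative is zero. These are the optimality conditions.

*Convexity.* If $i\in H$, the gain is convex and $1/2$-Lipschitz in $s_i$ because $V$ is. If $i\notin H$, then (14) and (15) give

$$\frac{\partial^2G_p}{\partial s_i^2}=x_ih''|P'|-x_i^2(h')^2P''\ge x_i|P'|\big(h''-\kappa(h')^2\big)\ge0$$

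outside finitely many points. The first derivative $x_ih'|P'|$ is continuous, so $G_p$ is convex. Since $y-m\ge-M$, that derivative is at most $x_i|P'(-M)|$. This verifies the first assumption of Lemma 4.

For the second assumption, set $x_i=0$ and remove $i$ from $H$ if necessary. The new gain is $G_p(0,\boldsymbol s_{-i})$, because $h(0)=0$ and an observation of strength zero does not change $V$. So (C) holds.

*Slope.* The plan with $H=\emptyset$, $m=0$, and zero loads shows that $\Phi_{-i}\ge1/2-\sigma>0$. Wherever the fraction $g_p$ in (8) is positive, we thus have $G_p>0$, and so $P(y-m)<1$. For $i\notin H$, this gives $0\le g_p'=h'|P'|\le1/2$ there. For $i\in H$, the bound $1/2$ comes from $V$. Each $g_p^+$ is therefore $1/2$-Lipschitz, and so is their supremum. ∎

### I. Proof of Lemma 6

For a list $A$, write $I(A)=\sum_{s\in A}s^2$. We need the following estimate.

**Lemma 7:** For all lists $A$, $B$, and $H$:

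1) $V(A)\ge1-\frac12e^{-I(A)/2}$.
2) If all entries of $A$ and $B$ are at most $\sigma$ and $|I(A)-I(B)|\le\sigma^2$, then $|V(H,A)-V(H,B)|\le2\sigma$.

*Proof:* With products ranging over all observations, including the requester's,

$$1-V=\sum_d\min\Big\{\mu_+\prod_j\frac{1+s_jd_j}2,\ \mu_-\prod_j\frac{1-s_jd_j}2\Big\}.$$

Use the identities $\min\{a,b\}=\sqrt{ab}\,e^{-|\ln(a/b)|/2}$ and $e^{-|a|}=\int_{\mathbb R}\frac{\cos(\omega a)}{\pi(1+\omega^2)}d\omega$. Summing over $d$ gives

$$1-V=\sqrt{\mu_+\mu_-}\int_{\mathbb R}\cos\Big(\frac\omega2\ln\frac{\mu_+}{\mu_-}\Big)\prod_j\phi_\omega(s_j)\,\frac{d\omega}{\pi(1+\omega^2)},\tag{16}$$

where $\phi_\omega(s)=\sqrt{1-s^2}\cos(\omega\operatorname{artanh}s)$. With $\phi_\omega(1)=0$, this also holds when a strength equals one. Part 1 follows from $|\phi_\omega(s)|\le e^{-s^2/2}$ and $\sqrt{\mu_+\mu_-}\le1/2$.

For part 2, put $u=1+\omega^2$ and $z=u\sigma^2$. Suppose first that $z<1$, and let $s\le\sigma$. The number $w=\operatorname{artanh}s$ satisfies $s\le w\le\sinh w=s/\sqrt{1-s^2}$, so $|\omega w|<1$. For $|a|\le1$, we have $\sqrt{1-a^2}\le\cos a\le e^{-a^2/2}$. Hence

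$$e^{-us^2/(2(1-z))}\le\sqrt{1-us^2}\le\phi_\omega(s)\le e^{-us^2/2}.$$

Thus $\prod_{s\in A}\phi_\omega(s)$ lies in $[\nu,\nu^{1-z}]$, where $\nu=e^{-uI(A)/(2(1-z))}$. The weighted arithmetic–geometric mean inequality gives $\nu^{1-z}\le\nu+z$. So the product lies in $[e^{-uI(A)/2}-z,\ e^{-uI(A)/2}]$.

The same holds for $B$, and the two exponentials differ by at most $z/2$. The two products therefore differ by at most $2z$. When $z\ge1$, they differ by at most $2$. The other factors $\phi_\omega$ and the cosine in (16) have modulus at most one, so

$$|V(H,A)-V(H,B)|\le\int_{\mathbb R}\frac{\min\{1,u\sigma^2\}}{\pi u}\,d\omega\le\frac1\pi\int_{\mathbb R}\min\{\omega^{-2},\sigma^2\}\,d\omega=\frac{4\sigma}\pi\le2\sigma.\qquad∎$$

Let $\Phi^*$ be the maximum plan value. We prove Lemma 6 in two steps.

*Step 1: $\Phi^*\ge\mathrm{OPT}-3\sigma$.* Let $S^*$ be an optimal set.

Suppose more than $k$ of its members have strength above $\delta$. Let $H$ consist of $k$ of them, with $m=0$ and all other loads zero. Then $I(H)\ge2\kappa$, so $V(H)\ge1-\sigma$ by Lemma 7. The penalty is at most $\sigma$, and the cost is at most that of $S^*$. The value is at least $\mathrm{OPT}-2\sigma$.

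Otherwise, let $H$ consist of all members of $S^*$ with strength above $\delta$. Take $\boldsymbol x=\mathbf 1_{S^*}$ and $m=\min\{\lfloor y\rfloor,M\}$. Then $\sigma^2y=I(S^*\setminus H)$ and $P(y-m)\le\sigma$. If $m=M$, part 1 of Lemma 7 gives $V(H,\sigma^{[m]})\ge1-\sigma$. If $m<M$, part 2 gives $V(H,\sigma^{[m]})\ge V(S^*)-2\sigma$. In both cases the value is at least $\mathrm{OPT}-3\sigma$.

*Step 2: $v(S)\ge\Phi^*-2\sigma$.* Let $(H,m,\boldsymbol x)$ be the chosen plan. Since $\Phi^*\ge1/2-\sigma>0$, its penalty is below one. By (15), $y>m-1$.

Choose $\rho\in[0,1]$ with $\rho y=\min\{y,m\}$. For $j\in S\setminus H$, put

$$\tilde s_j=\sigma\sqrt{\rho x_jh(s_j)}\le\min\{s_j,\sigma\}.$$

The sum of the $\tilde s_j^2$ is within $\sigma^2$ of $m\sigma^2$. Monotonicity of $V$ and Lemma 7 give

$$V(S)\ge V(H,\tilde{\boldsymbol s})\ge V(H,\sigma^{[m]})-2\sigma.$$

At most one worker has a fractional load. By (14) and (15), its cost is $h(s_j)|P'(y-m)|\le P(y-m)$. Hence

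$$\sum_{j\in S}c_j\le\sum_jx_jc_j+P(y-m).$$

Subtracting proves Step 2. Together, the two steps give $v(S)\ge\mathrm{OPT}-5\sigma\ge\mathrm{OPT}-\epsilon$. ∎

### J. Proof of Theorem 3

Claims 1–3 follow from Theorem 1, Lemmas 5 and 6, and $\tau(s_i)\le s_i/2$. It remains to prove claim 4.

*Assignment.* There are at most $(M+1)(N+1)^k$ pairs $(H,m)$. Grouping the $m$ identical observations by their sum expresses $V(H,\sigma^{[m]})$ as a sum of at most $2^{k+1}(M+1)$ rational terms. On the relevant range $[-M,N]$, the function $P$ has $\kappa(M+N)$ quadratic pieces, with rational coefficients of polynomial length. Step 2 of the algorithm thus needs only comparisons and linear equations over the rationals.

*Rewards.* For an assigned worker $i$, we evaluate the supremum in (8) separately for each $(H,m)$. In each case we also find a convex function below $\tau$ that attains this supremum at $s_i$. For the best pair, that function touches $\tau$ at $s_i$, since $\tau(s_i)\ge c_i>0$. Its subgradient can then serve as $b(s_i)$.

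If $i\in H$, the function is $V(H,\sigma^{[m]})$ plus a constant found by step 2. The slope of an optimal estimator's accuracy is a subgradient.

If $i\notin H$, define

$$R(z)=\max_{\boldsymbol x:\,x_i=0}\Big[V(H,\sigma^{[m]})-P(z+y-m)-\sum_jx_jc_j\Big]-\Phi_{-i}.$$

This function is concave and increasing, with $R(0)\le0$. As $z$ grows, the greedy solution alternates between keeping all loads fixed and lowering one load while $z+y$ stays constant. So $R$ has polynomially many rational pieces of degree at most two on $[0,1]$, which can be listed from the greedy order.

The required supremum is $h(s_i)\sup_{0<z\le h(s_i)}R(z)/z$. If $R(0)=0$, concavity shows that the function $R'(0^+)h(s)$ attains it. If $R(0)<0$, it is attained at a breakpoint, at $z=h(s_i)$, or at a root of a rational quadratic. We then use $g_p$ for the corresponding plan.

Each candidate value and its slope lie in a common extension of $\mathbb Q$ of degree at most two. Such numbers can be computed and compared exactly in polynomial time. The total time is $n^{O(k)}$. ∎

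### K. Proof of Proposition 2

Write $\psi_i$ for worker $i$'s virtual cost. We show that every truthful and IR mechanism satisfies

$$E[r_i]\ge E[\psi_i\mathbf 1_{i\in S}],\tag{17}$$

and that both proposed assignments can be implemented with equality. The requester's payoff is then at most $E[V(S)-\sum_{i\in S}\psi_i]$, with equality for these mechanisms. Pointwise maximization and Lemma 6 give the two claims.

For either proposed assignment, let $\hat\tau\le1/2$ be the tariff (8) computed from the others' virtual costs.

*Private cost.* Condition on $s_i$ and $\boldsymbol t_{-i}$. Take $\tau$ from Lemma 3 and put $a=\min\{\tau(s_i),\bar c\}$. The expected reward is at least $aF(a)=\int_0^a\psi(c)f(c)\,dc$, which proves (17).

Let $\chi$ be the inverse of $\psi$, extended by zero on $[0,\psi(0^+)]$. It is convex and nondecreasing. Since $\psi(\bar c)>1/2$, it is Lipschitz and below $\bar c$ on $[0,1/2]$. Hence $\chi\circ\hat\tau$ is a separating tariff for the true costs, and it gives equality in (17).

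*Known cost.* Condition on $\boldsymbol t_{-i}$. If $W$ is empty, (17) follows from IR, and zero rewards give equality. Otherwise, by Corollary 1, the least expected reward is

$$\frac c\theta\int_\theta^{\bar s}sf(s)\,ds=\int_\theta^{\bar s}\psi(s)f(s)\,ds.$$

The identity holds because both sides vanish at $\theta=\bar s$ and have the same derivative in $\theta$. This proves (17), with equality available for every monotone assignment.

The proposed assignments are monotone. If $s$ is accepted and $s'>s$, then $\hat\tau(s')>\hat\tau(s)\ge\psi(s)\ge\psi(s')$, so $s'$ is accepted. ∎

### L. Proof of Proposition 3

Let the other workers be truthful, so that an audit provides a truthful reference. Write $\ell_0$ and $\ell$ for the supporting lines of $\beta s^2$ and $\tau$ used in (13). Let $e$ be worker $i$'s effort when assigned, and let $z\le s_ie$ be its mean score in an audit.

A worker whose report is accepted by $S$ is always assigned, so it learns nothing about the audit. For any other worker, effort outside an audit only adds cost. The expected payoff is therefore at most

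$$\eta\big[\ell_0(z)-c_ie\big]+(1-\eta)\mathbf 1_{i\in S(\boldsymbol t')}\big[\ell(z)-c_ie\big].$$

The first bracket is at most $\beta s_i^2-c_i>0$. Equality requires $e=1$, truthful data, and $s_i'=s_i$. As in Lemma 2, the second term is at most $(1-\eta)(\tau(s_i)-c_i)^+$. Truthful behavior attains both bounds, which proves the incentive claims and IR.

Outside an audit, Lemma 6 applies. In an audit, the welfare is at least $-N\beta\ge\mathrm{OPT}-(1+N\beta)$. Averaging gives the stated bound. ∎

## References

[1] X. Gong and N. B. Shroff, "Truthful data quality elicitation for quality-aware data crowdsourcing," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 1, 2020.

[2] Y. Luo, N. B. Shah, J. Huang, and J. Walrand, "Parametric prediction from parametric agents," arXiv:1602.07435, 2016.

[3] C. C. Cao, J. She, Y. Tong, and L. Chen, "Whom to ask? Jury selection for decision making tasks on micro-blog services," *Proc. VLDB Endow.*, 2012.

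[4] Y. Zheng, R. Cheng, S. Maniu, and L. Mo, "On optimality of jury selection in crowdsourcing," in *Proc. EDBT*, 2015.

[5] Y. Hu, M. J. Wainwright, and S. Bates, "Buying data of unknown quality: Statistical information procurement auctions," arXiv:2604.08821, 2026.

[6] R. Porter, A. Ronen, Y. Shoham, and M. Tennenholtz, "Mechanism design with execution uncertainty," in *Proc. UAI*, 2002.

[7] M. Braverman and G. Oshri, "Contracting experts with unknown cost structures," arXiv:1404.7239, 2014.

[8] M. Babaioff, L. Blumrosen, N. Lambert, and O. Reingold, "Only valuable experts can be valued," in *Proc. ACM EC*, 2011.

[9] T. Alon, P. Dütting, and I. Talgam-Cohen, "Contracts with private cost per unit-of-effort," in *Proc. ACM EC*, 2021.

[10] Y. Azrieli, "Monitoring experts," *Theor. Econ.*, vol. 16, no. 4, pp. 1313–1350, 2021.

[11] M. Bollini, M. Castiglioni, and A. Marchesi, "Matching tasks to agents: Mechanism design for multi-agent contracts," arXiv:2610.31002, 2026.

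[12] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

[13] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, 1987.

[14] G. Radanovic, B. Faltings, and R. Jurca, "Incentives for effort in crowdsourcing using the peer truth serum," *ACM Trans. Intell. Syst. Technol.*, vol. 7, 2016.

[15] S. Dobzinski and N. Nisan, "Mechanisms for multi-unit auctions," *J. Artif. Intell. Res.*, vol. 37, 2010.

[16] C. Daskalakis, A. De, I. Diakonikolas, A. Moitra, and R. A. Servedio, "A polynomial-time approximation scheme for fault-tolerant distributed storage," in *Proc. ACM-SIAM SODA*, 2014.

[17] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, pp. 58–73, 1981.

[18] C. T. Ng, M. S. Barketau, T. C. E. Cheng, and M. Y. Kovalyov, "'Product Partition' and related problems of scheduling and systems reliability: Computational complexity and approximation," *Eur. J. Oper. Res.*, vol. 207, no. 2, 2010.
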